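# A homological Farkas-type theorem for DC inequality systems and the topology of fewnomial hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Farkas multipliers of a finite system of strict inequalities between real-valued convex functions determine all homology groups of its solution set. No constraint qualification is needed. We apply this to smooth hypersurfaces in the positive orthant of $\mathbb R^n$ defined by polynomials with $n+k+1$ monomials and a full-dimensional Newton polytope. For fixed $k\ge2$, their largest sum of Betti numbers has the exact order $n^{k-1}$. For fixed $k\ge3$, two negative coefficients suffice to produce at least a constant times $n^{\lfloor (k-1)/2\rfloor}$ connected components.

**Key Words.** Farkas-type results, DC functions, conjugate duality, Betti numbers, fewnomials

## 1 Introduction

A theorem of the alternative tells whether an inequality system is solvable. For convex systems this settles the topology too, since a nonempty convex set is contractible. When the functions are *differences of convex functions* (DC functions), the solution set may have many components and holes. It is natural to ask whether duality detects these as well.

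We study the system

$$(I)\qquad x\in X,\quad g_i(x)-h_i(x)<0,\quad i=1,\dots,m,$$

where $X\subseteq\mathbb R^n$ is nonempty and convex and $g_i,h_i:\mathbb R^n\to\mathbb R$ are convex. Boţ, Hodrea and Wanka [8] considered DC systems with one strict and finitely many non-strict inequalities. Using a decomposition due to Martínez-Legaz and Volle [15], they showed under a constraint qualification that such a system is unsolvable exactly when every linearization of its concave parts admits Farkas multipliers. We show that the set of all multipliers of $(I)$ determines the reduced homology of its solution set. The theorem of the alternative is the case of degree $-1$.

Our main application concerns the theory of fewnomials founded by Khovanskii [14]. Call a real polynomial $f$ in $n$ variables *of type $(n,k)$* if it has exactly $n+k+1$ monomials and their exponents affinely span $\mathbb R^n$. Let $Z(f)$ and $S(f)$ be the subsets of the open positive orthant where $f=0$ and $f<0$, respectively. We call $Z(f)$ *smooth* if $\nabla f$ does not vanish on it, and we write $b$ for the sum of the Betti numbers.

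For smooth $Z(f)$, Bihan and Sottile [7] proved

$$b(Z(f))<\frac{\mathrm e^2+3}{4}\,2^{\binom k2}\sum_{i=0}^n\binom ni i^k .$$

This is the best earlier bound known to us, and it is exponential in $n$. For the number of components alone, Bihan, Humbert and Tavenas [4] obtained $O(n^{k-1})$ for fixed $k$, and Deng, Rojas and Russell [9] obtained the bound $3$ for $k=2$. Feliu and Telek [12], [19] asked for bounds on the number of components of $S(f)$ in the spirit of Descartes' rule of signs. They showed, among other things, that one negative coefficient allows at most one component.

We prove the following for polynomials of type $(n,k)$ with coefficients of both signs, $r$ of them negative.

* For $k\ge1$, the reduced homology of $S(f)$ vanishes outside the degrees $r-k-1,\dots,r-2$ (Theorem 5.1).
* For $k\ge1$ and smooth $Z(f)$, we have $b(Z(f))\le 1+46\cdot2^{\binom{k-1}2}(n+k+1)^{k-1}$ (Corollary 5.2). A similar bound holds for systems of strict inequalities, without smoothness (Theorem 4.3).
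* For every fixed $k\ge2$, the order $n^{k-1}$ is attained (Theorem 5.4).
* For every fixed $k\ge3$, the number of components can grow at least like $n^{\lfloor(k-1)/2\rfloor}$, even when $r=2$. In particular, for $n\ge2$, $n+4$ monomials can give $n+2$ components (Theorem 5.6).

Several ideas come from earlier work. Section 3 combines Toland's duality [20] with Dowker's comparison of the two projections of a relation [10]. Computing homology in a space of multipliers goes back, for quadratic systems, to Agrachev [1]. A different homological Farkas lemma, for linear subspaces, is due to Yang [21]. The dual function in section 4 is that of Passy and Wilde [16] and Duffin and Peterson [11], who related primal and dual stationary points. Gale dual systems of the kind in Theorem 2.3 are also counted in [4].

Section 2 collects the tools we cite. Section 3 establishes the duality for $(I)$, and section 4 derives from it the upper bound for signomial systems. Section 5 treats a single inequality and contains the two lower bounds.

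## 2 Notations and preliminaries

We write $\operatorname{ri}$ for the relative interior and $\Delta_m$ for the set $\{q\in\mathbb R^m: q\ge0,\ \sum_i q_i=1\}$. The conjugate of $g$ relative to $X$ is $g_X^*(y)=\sup_{x\in X}\{y^Tx-g(x)\}$, and $g^*$ is the usual conjugate. We put $0\log0=0$.

All homology groups have coefficients in a fixed field. By $\tilde H_j$ we denote reduced singular homology and by $\tilde b_j$ its dimension. Thus $\tilde b_{-1}(A)$ equals $1$ if $A=\emptyset$ and $0$ otherwise. We set $\tilde b=\sum_{j\ge-1}\tilde b_j$. For a locally compact metrizable space, $H^i_c$ is Alexander–Spanier cohomology with compact supports.

**Theorem 2.1** (cf. [18, Chapter 6])

(a) If $Y$ is homeomorphic to $\mathbb R^p$ and $K\subseteq Y$ is closed, then $\tilde H_j(Y\setminus K)\cong H_c^{p-1-j}(K)$ for all $j$.

(b) A proper continuous surjection whose fibres are compact convex sets induces isomorphisms on $H^*_c$.

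(c) If $A$ is closed in $K$, then $\dim H^i_c(K)\le\dim H^i_c(A)+\dim H^i_c(K\setminus A)$. Moreover, $H_c^i(K\times\mathbb R^l)\cong H_c^{i-l}(K)$.

Let $\varphi$ be smooth near a simple polytope $Q$. A *critical point of $\varphi$ on $Q$* is a stationary point of the restriction of $\varphi$ to the relative interior of some face. In particular, all vertices are critical.

**Theorem 2.2** (cf. [13], [7]) For almost every linear function $\alpha$, the critical points of $\varphi+\alpha$ on $Q$ are nondegenerate within their faces, and their number is at least $b(\{w\in Q:\varphi(w)+\alpha(w)\le\gamma\})$ for every non-critical value $\gamma$.

**Theorem 2.3** (cf. [6]) Let $N\ge2$, $d\geq 1$, and let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^d$. A real system

$$\sum_{t=1}^N\beta_{tj}\log\ell_t(z)=\gamma_j,\qquad j=1,\dots,d,$$

has at most $3\cdot2^{\binom d2}N^d$ nondegenerate solutions at which all $\ell_t$ are positive.

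This is a weakened form of the Bihan–Sottile bound for Gale systems, which has the constant $(\mathrm e^2+3)/4$ and permits $N+d$ affine functions. If a nondegenerate solution exists, the constants $\gamma_j$ can be removed by rescaling the $\ell_t$.

## 3 Duality for the DC inequality system

Let $S$ be the solution set of $(I)$ and put

$$Y=\prod_{i=1}^m\operatorname{ri}(\operatorname{dom}h_i^*),\qquad p=\dim Y.$$

Being nonempty, convex and relatively open, $Y$ is homeomorphic to $\mathbb R^p$. The functions

$$\varphi_i(x,y)=g_i(x)-y_i^Tx+h_i^*(y_i),\qquad i=1,\dots,m,$$

are continuous on $X\times Y$ and convex in each of the two variables. To each $y\in Y$ we attach the convex system

$$(I_y)\qquad x\in X,\quad\varphi_i(x,y)<0,\quad i=1,\dots,m.$$

The first lemma is the strict form of the decomposition in [15] and [8].

**Lemma 3.1** The set $S$ is the union of the solution sets of the systems $(I_y)$, $y\in Y$.

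**Proof.** We have $h_i=h_i^{**}$, and the supremum defining $h_i^{**}$ may be restricted to $\operatorname{ri}(\operatorname{dom}h_i^*)$ by [17, Corollary 12.2.2]. Hence $g_i(x)-h_i(x)=\inf_{y\in Y}\varphi_i(x,y)$. Since $\varphi_i$ depends on $y$ only through $y_i$, the assertion follows. □

**Theorem 3.2** The set $S$ is homotopy equivalent to the open subset $T=\{y\in Y:(I_y)\text{ is solvable}\}$ of $Y$.

**Proof.** The set

$$W=\{(x,y)\in X\times Y:\varphi_i(x,y)<0,\ i=1,\dots,m\}$$

is open in $X\times Y$. Its projections are $S$ and $T$, and the fibres of both projections are convex.

The sets $\{x:(x,y)\in W\}$, $y\in Y$, form an open cover of the metrizable space $S$. Take a locally finite partition of unity $(\theta_y)$ subordinate to this cover and put $\eta(x)=\sum_y\theta_y(x)y$. Then $\eta$ is continuous, and its graph lies in $W$ by convexity of the fibres. The maps

$$(x,y)\mapsto\big(x,(1-\tau)y+\tau\eta(x)\big),\qquad0\le\tau\le1,$$

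form a deformation retraction of $W$ onto this graph. Thus $W$ is homotopy equivalent to $S$. Interchanging $x$ and $y$ shows that $W$ is also homotopy equivalent to $T$. □

The system dual to $(I_y)$ is

$$(II_y)\qquad q\in\Delta_m,\quad\sum_{i=1}^mq_ih_i^*(y_i)-\Big(\sum_{i=1}^mq_ig_i\Big)_X^*\Big(\sum_{i=1}^mq_iy_i\Big)\ge0 .$$

Its solutions form the *multiplier set*

$$\mathcal M=\{(y,q)\in Y\times\Delta_m:q\text{ solves }(II_y)\}.$$

**Theorem 3.3** For every $j\ge-1$,

$$\tilde H_j(S)\cong H_c^{\,p-1-j}(\mathcal M).$$

**Proof.** The inequality in $(II_y)$ means that

$$\sum_{i=1}^mq_i\varphi_i(x,y)\ge0\quad\text{for all }x\in X.\tag{1}$$

Therefore $\mathcal M$ is closed in $Y\times\Delta_m$, and its projection to $Y$ is proper with compact convex fibres. By [17, Theorem 21.1], exactly one of $(I_y)$ and $(II_y)$ is solvable, so the image of this projection is $K=Y\setminus T$. Theorem 3.2 and Theorem 2.1(a), (b) now give

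$$\tilde H_j(S)\cong\tilde H_j(T)\cong H_c^{p-1-j}(K)\cong H_c^{p-1-j}(\mathcal M).\qquad\square$$

For $j=-1$, the last display says that $(I)$ is unsolvable if and only if every $(II_y)$ is solvable. This is the strict counterpart of the alternative in [8].

## 4 Farkas-type results for signomial systems

Let $P_1,R_1,\dots,P_m,R_m$ be nonempty sets partitioning $\{1,\dots,N\}$, and let $c_t>0$ and $a_t\in\mathbb R^n$ for $t=1,\dots,N$. From now on, $S$ is the solution set in $\mathbb R^n$ of

$$\sum_{t\in P_i}c_t\mathrm e^{a_t^Tx}-\sum_{t\in R_i}c_t\mathrm e^{a_t^Tx}<0,\qquad i=1,\dots,m.\tag{2}$$

Polynomial inequalities on the positive orthant take this form in logarithmic coordinates.

Put $R=\bigcup_iR_i$ and $r=|R|$. Let $\sigma_t=-1$ for $t\in R$ and $\sigma_t=1$ otherwise. Define

$$\Lambda=\Big\{w\in\mathbb R^N:\ \sum_{t=1}^N\sigma_tw_ta_t=0,\ \ \sum_{t\in P_i}w_t=\sum_{t\in R_i}w_t\ \ (i=1,\dots,m)\Big\}\tag{3}$$

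and $k=\dim\Lambda$. If the differences of exponents belonging to the same inequality together span $\mathbb R^n$, then $k=N-m-n$. For one polynomial this agrees with the introduction. The dual objects are

$$\Pi=\Big\{w\in\Lambda:w\ge0,\ \sum_{t\in R}w_t=1\Big\},\qquad G(w)=\sum_{t=1}^N\sigma_tw_t\log\frac{w_t}{c_t}.$$

The set $\Pi$ is empty or a polytope of dimension at most $k-1$.

Write $q_i(w)=\sum_{t\in R_i}w_t$. Let $Y$ be the set of positive vectors $(y_t)_{t\in R}$ with $\sum_{t\in R_i}y_t=1$ for all $i$, and put

$$\mathcal N=\{(y,w)\in Y\times\Pi:\ G(w)\le0,\ \ w_t=q_i(w)y_t\text{ for all }i\text{ and }t\in R_i\}.$$

**Theorem 4.1** For every $j\ge-1$,

$$\tilde H_j(S)\cong H_c^{\,r-m-1-j}(\mathcal N).$$

**Proof.** We apply Theorem 3.3 in $\mathbb R^N$ with

$$X=\{(a_t^Tx+\log c_t)_t:x\in\mathbb R^n\},\qquad g_i(u)=\log\sum_{t\in P_i}\mathrm e^{u_t},\qquad h_i(u)=\log\sum_{t\in R_i}\mathrm e^{u_t}.$$

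The set $S$ is homeomorphic to the product of the solution set of this DC system and a linear space, so the two have the same homology. The conjugate $h_i^*$ equals $\sum_{t\in R_i}y_t\log y_t$ on the probability vectors supported in $R_i$, and $+\infty$ elsewhere. Hence the set $Y$ of section 3 is the one just defined, and $p=r-m$.

For $(y,q)\in Y\times\Delta_m$, let $B(y,q)$ be the compact convex set of all $w\ge0$ such that

$$\sum_{t\in P_i}w_t=q_i\quad\text{and}\quad w_t=q_iy_t\ \ (t\in R_i),\qquad i=1,\dots,m.$$

The analogous formula for $g_i^*$ yields

$$\sum_{i=1}^mq_i\varphi_i(u,y)=\max_{w\in B(y,q)}\sum_{t=1}^N\sigma_tw_t(u_t-\log w_t),$$

because the terms $q_i\log q_i$ arising from $P_i$ and $R_i$ cancel.

The sum on the right is affine in $u$, and continuous and concave in $w\in B(y,q)$. Its infimum over $u\in X$ is $-G(w)$ if $\sum_t\sigma_tw_ta_t=0$, and $-\infty$ otherwise. By the minimax theorem [17, Corollary 37.3.2] and compactness, (1) holds if and only if some $w\in B(y,q)\cap\Pi$ satisfies $G(w)\le0$.

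Consequently $(y,w)\mapsto(y,q(w))$ maps $\mathcal N$ onto $\mathcal M$. This map is proper, since $\mathcal N$ is closed in $Y\times\Pi$. Its fibres are convex, since $G$ is convex once the coordinates $w_t$, $t\in R$, are fixed. Theorem 2.1(b) completes the proof. □

The gain is that $\mathcal N$ can be analysed in dimension $k-1$, however large $n$ is. For a nonempty face $F$ of $\Pi$, put

$$C_F=\{w\in\operatorname{ri}F:G(w)\le0\}.$$

**Lemma 4.2** Let $d=\dim F$. Then $H_c^i(C_F)=0$ for $i>d$, $\dim H_c^d(C_F)\le1$, and

$$\sum_i\dim H^i_c(C_F)\le3\mathrm e\,2^{\binom d2}N^d.$$

**Proof.** Let $O=\{w\in\operatorname{ri}F:G(w)>0\}$. By Theorem 2.1(a), $H_c^i(C_F)\cong\tilde H_{d-1-i}(O)$. This proves the first two assertions, and the third one when $d=0$ or $O=\emptyset$. In the remaining case it suffices to bound $b(O)$.

Take finitely many linearly independent homology classes of $O$, represented by cycles in a compact set $E\subseteq O$. Let $J$ be the common support of the points of $\operatorname{ri}F$. For small generic numbers $\delta_t>0$, the set

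$$Q=\{w\in F:w_t\ge\delta_t,\ t\in J\}$$

is a simple $d$-dimensional polytope with $E\subseteq Q\subseteq\operatorname{ri}F$. The function $G$ is smooth near $Q$ in the affine hull of $F$.

Put $3\varepsilon=\min_EG$. Choose $\alpha$ as in Theorem 2.2 for $\varphi=-G$, with $|\alpha|<\varepsilon$ on $Q$, and choose a non-critical value $\gamma\in(-2\varepsilon,-\varepsilon)$. Then

$$E\subseteq\{w\in Q:-G(w)+\alpha(w)\le\gamma\}\subseteq O.$$

Our cycles are therefore independent in the homology of the middle set. So their number is at most the number of critical points of $-G+\alpha$ on $Q$.

The polytope $Q$ has at most $\binom N{d-l}$ faces of dimension $l$. In affine coordinates $z$ on such a face, the critical points solve a system

$$\sum_{t\in J}\sigma_t\frac{\partial w_t}{\partial z_j}\log w_t(z)=\gamma_j,\qquad j=1,\dots,l,$$

whose coefficients and right-hand sides are constant. By Theorem 2.3, the total number of critical points is at most

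$$\sum_{l=0}^d\frac{N^{d-l}}{(d-l)!}\,3\cdot2^{\binom l2}N^l\le3\mathrm e\,2^{\binom d2}N^d.\qquad\square$$

**Theorem 4.3** For every system (2) with $k\ge1$,

$$\tilde b(S)\le23\cdot2^{\binom{k-1}2}N^{k-1}.$$

**Proof.** If $\Pi=\emptyset$, then $\tilde b(S)=0$ by Theorem 4.1. Otherwise, let $\mathcal N_F$ be the part of $\mathcal N$ where $w\in\operatorname{ri}F$. Applying Theorem 2.1(c) to the filtration by the skeleta of $\Pi$ gives

$$\dim H_c^i(\mathcal N)\le\sum_F\dim H_c^i(\mathcal N_F).\tag{4}$$

The support of $w$ is constant on $\operatorname{ri}F$, so for each set $R_i$ there are three possibilities.

* All $w_t$, $t\in R_i$, are positive. Then $w$ determines the corresponding block of $y$ continuously.
* All of them vanish. Then this block ranges freely over an open simplex.
* Some but not all of them vanish. Then $\mathcal N_F$ is empty.

Hence $\mathcal N_F$ is empty or homeomorphic to $C_F\times\mathbb R^l$ for some $l$.

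Let $d_0=\dim\Pi\le k-1$. There are at most $\binom N{d_0-d}$ faces of dimension $d$. By Theorem 4.1, (4) and Lemma 4.2,

$$\tilde b(S)\le\sum_{d=0}^{d_0}\frac{N^{d_0-d}}{(d_0-d)!}\,3\mathrm e\,2^{\binom d2}N^d\le3\mathrm e^2\,2^{\binom{k-1}2}N^{k-1}.$$

Finally, $3\mathrm e^2<23$. □

## 5 Special cases

We now consider a single inequality $f<0$ of the form (2). We keep the notations $S(f)$ and $Z(f)$ in logarithmic coordinates and for real exponents.

### 5.1 The case $m=1$

Here $q_1(w)=1$, so $\mathcal N$ is homeomorphic to

$$C=\{w\in\Pi:G(w)\le0,\ w_t>0\text{ for }t\in R\}.$$

Theorem 4.1 becomes

$$\tilde H_j(S(f))\cong H_c^{\,r-2-j}(C).\tag{5}$$

This gives a rule of signs for homology.

**Theorem 5.1** Let $k\ge1$. Then $\tilde H_j(S(f))=0$ unless $r-k-1\le j\le r-2$. Moreover, $\tilde b_{r-k-1}(S(f))\le1$.

**Proof.** The set $C$ is a union of sets $C_F$. All faces of $\Pi$ have dimension at most $k-1$, and at most one has dimension $k-1$. By (4) and Lemma 4.2, $H_c^i(C)$ vanishes unless $0\le i\le k-1$, and $\dim H^{k-1}_c(C)\le1$. Now use (5). □

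**Corollary 5.2** If $k\ge1$ and $Z(f)$ is smooth, then

$$b(Z(f))\le1+46\cdot2^{\binom{k-1}2}N^{k-1}.$$

**Proof.** We may assume that $Z(f)\ne\emptyset$. The sets $\{f\le0\}$ and $\{f\ge0\}$ are manifolds with common boundary $Z(f)$. They cover $\mathbb R^n$ and are homotopy equivalent to their interiors. The Mayer–Vietoris sequence gives

$$\tilde H_j(Z(f))\cong\tilde H_j(S(f))\oplus\tilde H_j(S(-f)).\tag{6}$$

It remains to apply Theorem 4.3 to $f$ and $-f$. □

For the lower bounds we prescribe the dual objects and recover $f$ from them. Fix $d\ge1$, $N\ge d+3$ and signs $\sigma_1,\dots,\sigma_N$, of which $r$ are negative, with $0<r<N$. A *dual datum* is a tuple $(\alpha,\ell_1,\dots,\ell_N)$ of affine functions on $\mathbb R^d$ with $\sum_t\sigma_t\ell_t=0$. To a dual datum we associate

$$D=\{z:\ell_t(z)\ge0\text{ for all }t,\ \ \ell_t(z)>0\text{ for }t\in R\},\qquad\Phi=\alpha+\sum_t\sigma_t\ell_t\log\ell_t.$$

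**Lemma 5.3** Let $i\ge0$ and $\beta\geq 1$. Suppose that, for all data in a nonempty open subset of the space of dual data, the set $\{z\in D:\Phi(z)\le0\}$ has a compact, relatively open subset $E$ with $\dim H^i_c(E)\ge\beta$. Then for every $n\ge N-d-2$ there is a polynomial $f$ of type $(n,d+1)$ with $r$ negative coefficients such that $Z(f)$ is smooth and

$$\tilde b_{r-2-i}(S(f))\ge\beta.$$

**Proof.** Any $N-2\ge d+1$ of the functions $\ell_t$ can be prescribed freely. Hence the open set contains a rational datum in which any $N-2$ of the $\ell_t$ span all affine functions.

Replacing a function $\ell_t$ with $\sigma_t=1$ by two copies of $\ell_t/2$, and $\alpha$ by $\alpha+\ell_t\log2$, changes neither $D$ nor $\Phi$. It preserves the spanning property and increases $N$ by one. We may thus assume that $N=n+d+2$.

Homogenize the $\ell_t$ with a variable $z_0$, and let $\Lambda$ be the image of the resulting injective linear map $\mathbb R^{d+1}\to\mathbb R^N$. The rational subspace

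$$\Big\{u\in\mathbb R^N:\sum_t\sigma_tu_tw_t=0\text{ for all }w\in\Lambda\Big\}$$

has dimension $n+1$ and contains $(1,\dots,1)^T$. Complete this vector to a basis by $n$ vectors with nonnegative integer entries, and let $a_t\in\mathbb Z^n$ consist of their $t$-th entries.

The $a_t$ affinely span $\mathbb R^n$, and $\Lambda$ is the space (3). They are also distinct. Indeed, two equal exponents would yield a nonzero vector of $\Lambda$ with $N-2$ zero entries, contrary to the spanning property.

Choose $c_t>0$ with $\alpha=-\sum_t\sigma_t\ell_t\log c_t$, and let $f=\sum_t\sigma_tc_t\mathrm e^{a_t^Tx}$. Then $G(\ell(z))=\Phi(z)$. Moreover, $G$ is positively homogeneous on the nonnegative vectors of $\Lambda$, since $\sum_t\sigma_tw_t=0$ there. The map

$$z\mapsto\ell(z)\Big/\sum_{t\in R}\ell_t(z)$$

is therefore a homeomorphism of $\{z\in D:\Phi(z)\le0\}$ onto the open part of $C$ where $z_0>0$. The image of $E$ is open and compact in $C$, so $H_c^i(E)$ is a direct summand of $H_c^i(C)$. The inequality follows from (5).

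Finally, multiply all $c_t$, $t\in R$, by $\mathrm e^\varepsilon$. This adds $\varepsilon\sum_{t\in R}\ell_t$ to $\alpha$, which is permitted for small $\varepsilon$. The new zero set is the $\varepsilon$-level set of $\log f_+-\log f_-$, where $f=f_+-f_-$ is the splitting by signs. By Sard's theorem it is smooth for almost all $\varepsilon$. □

### 5.2 The case of many negative coefficients

We show that the order $n^{k-1}$ is attained, and that this can happen at each of the $k-1$ upper positions of the range in Theorem 5.1. As in the construction of [5] for systems of equations, the variables are separated.

**Theorem 5.4** Let $k\ge2$, $n\ge4k-6$ and $0\le i\le k-2$, and put $M=\lfloor(n+2)/(2k-2)\rfloor$. There is a polynomial $f$ of type $(n,k)$ with $r=(k-1)M$ negative coefficients such that $Z(f)$ is smooth and

$$b(Z(f))\ge\tilde b_{r-2-i}(S(f))\ge(M-1)^{k-1}.$$

**Proof.** Put $d=k-1$ and note that $M\ge2$. Let $\omega(s)=\sum_{l=0}^{2M}\omega_ls^l$ be the square of the Chebyshev polynomial of degree $M$. Its critical points are $M$ nondegenerate minima with value $0$ and $M-1$ nondegenerate maxima with value $1$. Hence

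$$\Psi(z)=\sum_{j=1}^d\omega(z_j)-i-\tfrac12$$

is a proper Morse function, bounded below. It has $\binom dl(M-1)^lM^{d-l}$ critical points of index $l$, all with value $l-i-\frac12$.

Thus $\{\Psi\le0\}$ is homotopy equivalent to the $i$-skeleton of a contractible cell complex. In each dimension, this complex has as many cells as the subdivision of $[1,M]^d$ into unit cubes. The reduced homology of the $i$-skeleton of a contractible complex lies in degree $i$, and its dimension is determined by the numbers of cells. In the cubical complex, the boundaries of the $(i+1)$-cubes parallel to the first $i+1$ axes are linearly independent cycles. Therefore

$$\tilde b_i(\{\Psi\le0\})\ge(M-1)^{i+1}M^{d-i-1}\ge(M-1)^d.$$

Next we approximate $\Psi$ by a function $\Phi$. For $\rho>0$, let $\theta_1,\dots,\theta_{2M+1}$ solve the Vandermonde system

$$\sum_{\nu=1}^{2M+1}\theta_\nu\nu^l=(-1)^l\,l(l-1)\,\omega_l\,\rho^{-l},\qquad l=0,\dots,2M.$$

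As $\rho\to0$, the number $\rho^{2M}\theta_\nu$ tends to

$$2M(2M-1)\,\omega_{2M}\Big/\prod_{\nu'\ne\nu}(\nu-\nu').$$

So for small $\rho$ all $\theta_\nu$ are nonzero, and exactly $M$ of them are negative. From the expansion

$$(1+u)\log(1+u)=u+\sum_{l\ge2}\frac{(-1)^lu^l}{l(l-1)}$$

we obtain

$$\sum_\nu\theta_\nu(1+\rho\nu s)\log(1+\rho\nu s)=\omega(s)-\omega_0-\omega_1s+O(\rho)$$

in the $C^1$-norm on every bounded interval.

Take the $N=d(2M+1)$ functions $|\theta_\nu|(1+\rho\nu z_j)$, each with the sign of $\theta_\nu$. Their signed sum is zero, by the equations for $l=0$ and $l=1$. The factors $|\theta_\nu|$ inside the logarithms contribute only an affine function to $\Phi$. Hence, with a suitable $\alpha$, we have $\Phi=\Psi+O(\rho)$ in the $C^1$-norm on a fixed closed cube $B$ whose interior contains $\{\Psi\le0\}$.

Fix a sufficiently small $\rho$. For this datum and all nearby data, the $\ell_t$ are positive on $B$, and the set $E=\{z\in B:\Phi(z)\le0\}$ avoids the boundary of $B$. Since $0$ is a regular value of $\Psi$, the set $E$ is homeomorphic to $\{\Psi\le0\}$.

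We have $N-d-2=2dM-2\le n$, so Lemma 5.3 applies with $\beta=(M-1)^d$. As $r-2-i\ge0$, the resulting set $S(f)$ is neither empty nor the whole space. Thus $Z(f)\neq\emptyset$, and (6) gives the first inequality. □

### 5.3 The case $r=2$

With two negative coefficients, (5) relates the components of $S(f)$ to the compact components of $C$. We will place these near the vertices of a polytope whose shadow is inscribed in a parabola.

The polytope is a variant of the deformed products of Amenta and Ziegler [2]. Such products with parabolic shadows were used by Bach, Disser, Huiberts and Mosis [3]. We give a direct verification of what is needed.

Let $\pi:\mathbb R\to\mathbb R$ agree with $s^2$ at the integers and be affine between consecutive integers. The function $\pi(s)-s^2$ is even, has period $1$, and equals $\frac14$ at the half-integers.

**Lemma 5.5** Let $l\ge1$ and $M\ge2$ be integers. There is a polytope $Q\subseteq\mathbb R^{2l}$, defined by $l(M+3)$ inequalities that have a common strict solution, and there are linear functions $s,v$ such that $s(Q)=[0,M^l]$ and

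$$\min\{v(z):z\in Q,\ s(z)=\tau\}=\pi(\tau)\quad\text{for all }\tau\in s(Q).\tag{7}$$

**Proof.** The coordinates are $(s_j,v_j)$, $j=1,\dots,l$. We require $0\le s_j\le M^j$ for all $j$, and

$$v_1\ge(2i+1)s_1-i(i+1),\qquad i=0,\dots,M-1.$$

For $j\ge2$, with $L=M^{j-1}$, we require for $i=0,\dots,M$ that

$$v_j-v_{j-1}\ge\begin{cases}2iLs_j-i^2L^2,&i\text{ even},\\ 2iLs_j-i^2L^2+L^2-2Ls_{j-1},&i\text{ odd}.\end{cases}\tag{8}$$

We claim that, under the constraints on the first $j$ pairs, the least value of $v_j$ for given $s_j$ is $\pi(s_j)$. This is clear for $j=1$.

For $j\ge2$, let $\bar s\in[0,L]$ be the distance from $s_j$ to the nearest even multiple of $L$. Its distance to the nearest odd multiple is then $L-\bar s$, and both multiples can be taken among $0,L,\dots,ML$. Since $2iLs_j-i^2L^2=s_j^2-(s_j-iL)^2$, the system (8) is equivalent to

$$v_j-v_{j-1}\ge s_j^2-\bar s^2+2L\max\{0,\bar s-s_{j-1}\}.$$

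On $[0,L]$ the function $\pi$ is increasing and has Lipschitz constant at most $2L$. Hence

$$\pi(s_{j-1})+2L\max\{0,\bar s-s_{j-1}\}$$

is minimal at $s_{j-1}=\bar s$. By induction, the least value of $v_j$ is $s_j^2-\bar s^2+\pi(\bar s)$. This equals $\pi(s_j)$, because $s_j\equiv\pm\bar s$ modulo $1$. The claim is proved.

Finally, add the inequality $v_l\le V$ with $V$ large, and take $s=s_l$ and $v=v_l$. The inequalities with $i=0$ give $0\le v_1\le\dots\le v_l$, so $Q$ is bounded. A strict solution is obtained by choosing the $s_j$ inside their intervals, and then $v_1,\dots,v_l,V$ successively large. The number of inequalities is $2l+M+(l-1)(M+1)+1=l(M+3)$. □

**Theorem 5.6** In each of the following cases there is a polynomial $f$ of type $(n,k)$ with exactly two negative coefficients such that $Z(f)$ is smooth, and both $S(f)$ and $Z(f)$ have at least $L+2$ connected components:

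(i) $k=3$, $n\ge2$ and $L=n$;

(ii) $k\ge3$, $l=\lfloor(k-1)/2\rfloor$, $n\ge3l+2$ and $L=\big(\lfloor(n-2)/l\rfloor-1\big)^l$.

**Proof.** Put $d=k-1$. We first choose a polytope

$$Q=\{z\in\mathbb R^d:\lambda_t(z)\ge0,\ t=1,\dots,u\}$$

with strictly solvable affine inequalities, together with linear functions $s,v$ satisfying $s(Q)=[0,L]$ and (7).

In case (i), take the polygon with vertices $(i,i^2)$, $i=0,\dots,n$, so that $u=n+1$. In case (ii), take the polytope of Lemma 5.5 with $M=\lfloor(n-2)/l\rfloor-1$, multiplied by $[0,1]$ if $d=2l+1$. Then $u+1-d\le l(M+1)+2$. In both cases $u+1-d\le n$.

For small $\rho>0$, consider the following dual datum with $N=u+3$. The functions with positive sign are

$$\rho^3\lambda_1,\ \dots,\ \rho^3\lambda_u,\qquad2-\rho^3\sum_{t=1}^u\lambda_t.$$

The functions with negative sign are $1+\rho s$ and $1-\rho s$, and

$$\alpha=\rho^2\big(v-\tfrac18\big)-2\log2.$$

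The signed sum is zero. For small $\rho$ the last three functions are positive on $Q$, so $D=Q$.

Uniformly on $Q$, the functions with positive sign contribute $2\log2+O(\rho^3|\log\rho|)$ to $\Phi$, and those with negative sign contribute $-\rho^2s^2+O(\rho^4)$. Consequently

$$\rho^{-2}\Phi\to v-s^2-\tfrac18\quad\text{uniformly on }Q\text{ as }\rho\to0.$$

By (7), the minimum of this limit over the slice $s=\tau$ is $-\frac18$ for integers $\tau\in[0,L]$ and $\frac18$ for half-integers. Hence, for a sufficiently small fixed $\rho$, the following statements hold.

(a) The set $D$ is compact.

(b) We have $\Phi>0$ at all points of $D$ with $s\in\{\frac12,\frac32,\dots,L-\frac12\}$.

(c) For each $i=0,\dots,L$ there is a point with $|s-i|<\frac12$ at which all functions $\ell_t$ are positive and $\Phi<0$.

For (c) we used that the strict solutions are dense in $Q$.

These statements persist for nearby data. This is immediate for (c). The first $u$ inequalities confine $D$ to an arbitrarily small neighbourhood of the bounded set $Q$. The last three functions remain positive there, which gives (a). Statement (b) then follows from compactness and the continuity of $t\log t$ on $[0,\infty)$.

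Thus $E=\{z\in D:\Phi(z)\le0\}$ is a disjoint union of $L+1$ nonempty compact sets, and $\dim H_c^0(E)\ge L+1$. Since $N-d-2=u+1-d\le n$, Lemma 5.3 gives a polynomial with $\tilde b_0(S(f))\ge L+1$. By (6), the same bound holds for $Z(f)$. □

**Remark 5.7** The condition $k\ge3$ cannot be dropped. For $k=2$, smooth hypersurfaces have at most three components by [9]. For $k=1$, their number of components is bounded independently of $n$ by Corollary 5.2. Two negative coefficients are also necessary for $S(f)$ to be disconnected, by Theorem 5.1.

## 6 Conclusions

For finite systems of strict DC inequalities with real-valued convex parts, the Farkas multipliers determine the homology of the solution set. For signomial systems, this moves the problem to a polytope of dimension at most $k-1$.

For fixed $k\ge2$, Corollary 5.2 and Theorem 5.4 show that the largest sum of Betti numbers of a smooth hypersurface of type $(n,k)$ has the exact order $n^{k-1}$. For fixed $k\ge3$, the largest number of components lies between constant multiples of $n^{\lfloor(k-1)/2\rfloor}$ and $n^{k-1}$. We have not determined its exact order, nor the optimal dependence of the Betti number bound on $k$.
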